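\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xcolor}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Super-Polynomially Small Failure Probability for Third-Order
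Langevin Annealing with a Time-Dependent Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated annealing with overdamped, underdamped or third-order Langevin
dynamics misses the global minimum by more than $\delta$ with a probability
that decays polynomially in time, with an exponent limited by the energy
barriers. We show that the auxiliary variable of the third-order dynamics can
remove this limit. We let its coupling grow slowly and add a warmer thermostat
on the velocity, following a deterministic schedule chosen for a horizon $3T$.
For every dissipative objective with bounded Hessian, every $0<a<1/2$ and fixed
$\delta\in(0,1]$, the final position fails with probability at most
$\exp(-(\delta-o(1))T^a)$. If the global minimizer is unique and nondegenerate,
a simpler schedule gives $e^{-cT}$. Both bounds also hold without the second
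thermostat, at the price of large and rapidly switched coefficients. A scheme
using $N$ gradients and no objective values attains $\exp(-N^b)$ for any
$b<2/5$, and $e^{-cN}$ in the nondegenerate case. In contrast, if there is a
nonglobal well, Langevin annealing of any order with bounded friction, a Gibbs
initial law and one non-increasing temperature fails with at least polynomial
probability. As an application, a rotated, weakly coupled sum of $n$ non-convex
blocks of fixed size, each with a unique nondegenerate minimizer, is globally
minimized with $O(\log n)$ gradients. The gain is in confidence rather than
accuracy: for small $\delta$ our bounds start at a horizon
$\exp(C\delta^{-1}\log(1/\delta))$.
\end{abstract}

\section{Introduction}
We study the global minimization problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}U(x),
\end{equation}
where $U$ is smooth, non-convex and accessed through its gradient. We normalize
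$\min U=0$ and judge a random output $X$ by its \emph{failure probability}
$\PP(U(X)>\delta)$ at a fixed tolerance $\delta>0$.

\paragraph{Simulated annealing.}
The classical diffusion approach to \eqref{eq:problem} runs the
\textit{overdamped Langevin dynamics} (OLD)
\begin{equation}\label{eq:old}
 \dd X_t=-\nabla U(X_t)\dd t+\sqrt{2\eps_t}\,\dd B_t
\end{equation}
at a decreasing temperature $\eps_t$. The schedule $\eps_t=E/\log t$ succeeds
when $E$ exceeds a critical depth $D$ of the landscape
\cite{CHS87,Haj88,HKS89}. Its failure probability decays polynomially
\cite{Mar97,TZ23,TWZ24}. Huse and Fisher \cite{HF86} derived the optimal power
law for a two-level system. On finite state spaces, Catoni \cite{Cat92} and
Trouv\'e \cite{Tro96} determined the best exponent attainable by cooling, even
when the schedule is adapted to the horizon.

\paragraph{Kinetic and third-order annealing.}
Auxiliary variables were introduced in the hope of doing better. The
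\textit{underdamped Langevin dynamics} (ULD)
\begin{equation}\label{eq:uld}
 \dd X_t=V_t\dd t,\qquad
 \dd V_t=(-\nabla U(X_t)-\gamma_tV_t)\dd t+\sqrt{2\gamma_t\eps_t}\,\dd B_t
\end{equation}
turned out to have the same critical depth \cite{Mon18,JM22,HTW24}. The
\textit{third-order Langevin dynamics} of Mou et al.\ \cite{MMW21}, written here
with time-dependent coefficients, is
\begin{equation}\label{eq:third}
\begin{aligned}
 \dd X_t&=V_t\dd t,\\
 \dd V_t&=(-\nabla U(X_t)+\lambda_tZ_t)\dd t,\\
 \dd Z_t&=(-\lambda_tV_t-\gamma_tZ_t)\dd t+\sqrt{2\gamma_t\eps_t}\,\dd B_t .
\end{aligned}
\end{equation}
Chak, Kantas and Pavliotis \cite{CKP23} annealed such systems with increasing
friction. Our starting point is the work of Wang and Zhu \cite{WZ26}. For
constant $\lambda,\gamma$ and $E>D$, they prove
\begin{equation}\label{eq:wz}
 \PP(U(X_t)>\delta)\leq Ct^{-r_{\rm c}+\alpha},\qquad
 r_{\rm c}=\min\{\delta/E,(1-D/E)/2\},
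\end{equation}
for every $\alpha>0$. They observe that this exponent is the one already known
for OLD and ULD, and their gain lies in the discretization. This leaves open
whether the third variable can change the polynomial law itself.

\paragraph{Restarts and high dimension.}
Failure probabilities can be made much smaller by comparing objective values.
Dong and Tong \cite{DT21} exchange a Langevin particle with a gradient descent
particle, and Kontoyiannis and Meyn \cite{KM26} keep the best state of several
runs. Selecting among runs helps little when many coordinates must be right at
the same time. For rotated block-separable objectives, Ozgul et al.\
\cite{OHK26} show that annealing succeeds with a number of gradients polynomial
in the dimension, and they leave weakly coupled objectives open.

\paragraph{Local entropy and reverse diffusions.}
In the variable $Y=X+Z/\lambda$, equation \eqref{eq:third} describes a particle
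$X$ tied by a spring of stiffness $\lambda^2$ to an \emph{anchor} $Y$. If the
anchor is slow, it feels a free energy $F_\lambda$, given by the logarithm of a
Gaussian smoothing of the Gibbs density. Descent on $F_\lambda$ with an
increasing stiffness is the idea of Entropy-SGD with scoping \cite{CCS17}. Its
two-scale limit and the Hamilton--Jacobi equation for $F_\lambda$ appear in
\cite{COO18}. Temperature-accelerated molecular dynamics \cite{MV06} also gives
the anchor its own temperature, which is the higher one there and the lower one
here. Global convergence results for related smoothings, estimated from
objective values, are given in \cite{HWO24,YPSQ26}.

Our proof rests on one identity. Let the particle have temperature $\theta$,
and let the anchor have temperature $\eps$ and friction $\gamma$. If
\begin{equation}\label{eq:balance}
 \dot\lambda_t/\lambda_t=\gamma\eps/\theta,
\end{equation}
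then $\exp(F_{\lambda_t}(Y_t)/\eps)$ is a local martingale for the averaged
motion of the anchor. The free energy starts near $\min U$ when the spring is
weak, so it stays near $\min U$ with overwhelming probability. The anchor never
has to equilibrate at temperature $\eps$, and no analysis of saddle points is
needed. The averaged motion is a reverse diffusion with an amplified score; a
related martingale is used by Li and Jiao \cite{LJ25} to study guidance in
diffusion models. The main technical task is to control the averaging error at
the same probability scale.

\paragraph{Contribution.}
Throughout, $U$ is dissipative and has a bounded Hessian. The schedules are
deterministic and depend on the horizon.

\begin{enumerate}[label=(\roman*)]
\item With a second thermostat on $V$, the auxiliary variable can be cooled to
$\eps=T^{-a}$ for any $0<a<1/2$. The failure probability is then at most the
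Gibbs factor $e^{-(\delta-o(1))/\eps}$, for $\delta\leq1$
(Theorem~\ref{thm:main}). If $U$ grows quadratically away from a unique
minimizer, we obtain $e^{-cT}$ (Theorem~\ref{thm:exp}). Both bounds transfer to
\eqref{eq:third} itself, with rapidly switched coefficients
(Theorem~\ref{thm:onebath}).

\item For a frozen-force scheme with $N$ gradient evaluations, the two bounds
become $\exp(-N^b)$ for any $b<2/5$, and $e^{-cN}$ with a constant step
(Theorem~\ref{thm:discrete}). Hence $O(\log n)$ gradients suffice for rotated,
weakly coupled sums of $n$ blocks of fixed size with unique nondegenerate
minimizers (Corollary~\ref{cor:blocks}).

\item With one non-increasing temperature, a Gibbs initial law and bounded
friction, a nonglobal well forces a polynomial failure probability, for every
order and every choice of couplings (Theorem~\ref{thm:lower}). On separable
objectives such annealing needs a time polynomial in $n$, of arbitrarily high
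degree, even with restarts (Corollary~\ref{cor:lower}).
\end{enumerate}

Table~\ref{tab:comparison} compares these rates. The barriers do not disappear.
They enter the constant $c$ and the horizon from which the bounds apply.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.33\textwidth}p{0.23\textwidth}p{0.16\textwidth}p{0.19\textwidth}@{}}
\toprule
Method and source & Landscape & Time $T$ & $N$ gradients\\
\midrule
Third order, logarithmic cooling \cite{WZ26} & barrier $D<E$
 & $\leq T^{-r_{\rm c}}$ & $\leq N^{-4r_{\rm c}/(5+D/E)}$\\
Any order, monotone cooling from a Gibbs law (Theorem~\ref{thm:lower})
 & a well at level $U_0>0$ of depth $D_0$ & $\geq T^{-U_0/D_0}$ & not treated\\
Two-temperature schedule (Theorems~\ref{thm:main} and~\ref{thm:discrete})
 & no further condition & $\leq\exp(-T^{1/2})$ & $\leq\exp(-N^{2/5})$\\
One-temperature schedule (Theorems~\ref{thm:exp} and~\ref{thm:discrete})
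 & quadratic growth & $\leq e^{-cT}$ & $\leq e^{-cN}$\\
\bottomrule
\end{tabular}
\caption{Failure probability at a fixed small tolerance for large horizons.
Arbitrarily small losses in the powers of $T$ and $N$ are omitted in the first
three rows.}
\label{tab:comparison}
\end{table}

\paragraph{Organization of the paper.}
The dynamics and the schedules are defined in Section~\ref{sec:model}. The
continuous-time bounds are proved in Section~\ref{sec:continuous}, and the
gradient complexity in Section~\ref{sec:discrete}. Section~\ref{sec:conclusion}
lists open questions. The lower bound is in Appendix~\ref{sec:lower}.

\section{Model Setup and Assumptions}\label{sec:model}

We add to \eqref{eq:third} a thermostat on $V$, with unit friction and
temperature $\theta_t$. We also allow a force error $e_t$, so that one proof
covers the diffusion and its discretization. The state
$S_t=(X_t,V_t,Z_t)\in\R^{3d}$ solves
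\begin{equation}\label{eq:model}
\begin{aligned}
 \dd X_t&=V_t\dd t,\\
 \dd V_t&=(-\nabla U(X_t)+\lambda_tZ_t-V_t+e_t)\dd t+\sqrt{2\theta_t}\,\dd W_t,\\
 \dd Z_t&=(-\lambda_tV_t-\gamma_tZ_t)\dd t+\sqrt{2\gamma_t\eps_t}\,\dd B_t,
\end{aligned}
\end{equation}
where $(W,B)$ is a standard $2d$-dimensional Brownian motion for a filtration
$(\cF_t)$. We write $Q_t=(X_t,V_t)$.

\begin{assumption}[Potential]\label{ass:potential}
Constants $K\geq1$, $r>0$ and $m\geq0$ are given, and $U$ belongs to the class
$\cU$ of functions in $C^2(\R^d)$ with
\[
 \min U=0,\qquad \|\nabla^2U\|_{\rm op}\leq K,\qquad
 x\cdot\nabla U(x)\geq r|x|^2-m .
\]
\end{assumption}

Every minimizer $x_*$ satisfies $|x_*|^2\leq m/r$. Integration along rays and
Taylor's formula give
\begin{equation}\label{eq:quadratic}
 \frac r4|x|^2-\frac m2\leq U(x)\leq\frac K2|x-x_*|^2,\qquad
 |\nabla U|^2\leq2KU .
\end{equation}

Fix $\theta\in(0,1/2]$ and an integer $T$, and set
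$\nu:=\frac1{2T}\log(2K/\theta)$. The schedule has three stages:
\begin{equation}\label{eq:schedule}
 (\lambda_t,\theta_t,\gamma_t,\eps_t)=
 \begin{cases}
 (0,\,0,\,1,\,0),&0\leq t<T,\\
 (\sqrt\theta\,e^{\nu(t-T)},\,\theta,\,\gamma,\,\eps),&T\leq t<2T,\\
 (\sqrt{2K},\,0,\,0,\,0),&2T\leq t\leq3T.
 \end{cases}
\end{equation}
The first stage empties the auxiliary variable. The second raises $\lambda^2$
from $\theta$ to $2K$, and the third is a quench. We use two choices of
$(\gamma,\eps)$:
\begin{itemize}
\item the \emph{two-temperature schedule} with exponent $a\in(0,1/2)$ has
$\eps=T^{-a}$ and $\gamma=\nu\theta/\eps$, which is \eqref{eq:balance};
\item the \emph{one-temperature schedule} has $\gamma=\eps=0$.
\end{itemize}

\begin{assumption}[Initial state and force error]\label{ass:error}
The initial state is $\cF_0$-measurable and $|S_0|\leq T$. The process $e$ is
progressively measurable, and for a number $\sigma\geq0$,
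\[
 |e_t|\leq\sigma\Bigl(1+\sup_{\lfloor t\rfloor\leq u\leq t}|V_u|\Bigr).
\]
\end{assumption}

The exact diffusion is the case $\sigma=0$. The next assumption is used only
with the one-temperature schedule.

\begin{assumption}[Quadratic growth]\label{ass:growth}
There are a minimizer $x_*$ and $\mu>0$ such that $U(x)\geq\mu|x-x_*|^2$ for
all $x$.
\end{assumption}

\begin{remark}[Comparison with earlier assumptions]
Assumption~\ref{ass:potential} is part of the hypotheses of \cite{WZ26}. We need
neither their higher derivatives nor their logarithmic Sobolev assumption, and
the set of minimizers is arbitrary. For $U\in\cU$, Assumption~\ref{ass:growth}
holds with some $\mu$ exactly when the global minimizer is unique and
nondegenerate. It allows any number of nonglobal wells. A general initial law
adds $\PP(|S_0|>T)$ to our bounds, which is $O(e^{-cT^2})$ for a fixed Gibbs
law.
\end{remark}

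In the last two stages define the anchor $Y_t:=X_t+Z_t/\lambda_t$. During the
second stage, \eqref{eq:model} becomes
\begin{align}
 \dd X_t&=V_t\dd t,\qquad
 \dd V_t=\bigl(-\nabla U_{\lambda_t,Y_t}(X_t)-V_t+e_t\bigr)\dd t
          +\sqrt{2\theta}\,\dd W_t,\label{eq:fast}\\
 \dd Y_t&=(\gamma+\nu)(X_t-Y_t)\dd t
          +\lambda_t^{-1}\sqrt{2\gamma\eps}\,\dd B_t,\label{eq:slow}
\end{align}
where $U_{\lambda,y}(x):=U(x)+\frac12\lambda^2|x-y|^2$. During the third stage
$Y$ is constant, and \eqref{eq:fast} holds without noise.

Positive constants $C,c$ depend only on $d,K,r,m$, and on $a$ or $\mu$ where
these are in use. The symbols $C_\theta$ and $1/c_\theta$ denote numbers in
$[1,e^{C/\theta}]$. All of them may change from line to line. We say that
\emph{$T$ is large} if $T\geq e^{C/\theta}$ for a suitable $C$. For large $T$,
both schedules satisfy
\begin{equation}\label{eq:slowness}
 \gamma+\nu\leq T^{-1/2},\qquad \gamma\eps\leq\nu\theta .
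\end{equation}

\section{Continuous-Time Annealing}\label{sec:continuous}

\subsection{Free energy and averaging}

Let $\rho_{\lambda,y}$ be the probability law proportional to
$e^{-U_{\lambda,y}(x)/\theta}\dd x$, with mean $\bar x(\lambda,y)$ and
covariance $\Sigma(\lambda,y)$. Define the free energy
\begin{equation}\label{eq:F}
 F_\lambda(y):=-\theta\log\int_{\R^d}e^{-U(x)/\theta}\,
 \mathcal N(y,\theta\lambda^{-2}\Id)(\dd x)\geq0 .
\end{equation}
The first lemma shows that $F_\lambda$ is small for a weak spring and controls
$U$ for a stiff one.

\begin{lemma}[Free energy]\label{lem:F}
Let $U\in\cU$. Then
\begin{gather}
 \nabla F_\lambda=\lambda^2(y-\bar x),\qquad
 \Delta F_\lambda=d\lambda^2-\frac{\lambda^4}{\theta}\tr\Sigma,\qquad
 \lambda\partial_\lambda F_\lambda
   =\frac{|\nabla F_\lambda|^2-\theta\Delta F_\lambda}{\lambda^2},
   \label{eq:Fidentities}\\
 \int U\dd\rho_{\lambda,y}\leq F_\lambda(y)\leq
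 \frac{\lambda^2}2|y-x_*|^2+\frac{d\theta}2\log\Bigl(1+\frac K{\lambda^2}\Bigr),
   \label{eq:Fupper}\\
 \min_xU_{\sqrt{2K},y}(x)\leq F_{\sqrt{2K}}(y)+d\theta .\label{eq:Flower}
\end{gather}
Moreover, there is $R=R(K,r,m)$ such that $\theta\leq\lambda^2\leq2K$ and
$F_\lambda(y)\leq1$ imply that $(\lambda,y)$ lies in
\[
 \mathcal D:=\{(\lambda,y):\sqrt\theta\leq\lambda\leq\sqrt{2K},\
 \lambda|y|\leq R\}.
\]
On $\mathcal D$, the maps $\nabla F_\lambda(y)$ and $\bar x(\lambda,y)$ are
bounded by $C_\theta$ and are $C_\theta$-Lipschitz in $(\lambda,y)$.
\end{lemma}

\begin{proof}
The first two identities follow by differentiating under the integral. The
function $f=e^{-F/\theta}$ solves $\partial_sf=\frac12\Delta f$ in the variable
$s=\theta/\lambda^2$. Since $\lambda\partial_\lambda=-2s\partial_s$, this gives
the third identity.

The difference $F_\lambda(y)-\int U\dd\rho_{\lambda,y}$ is $\theta$ times the
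relative entropy of $\rho_{\lambda,y}$ with respect to the Gaussian in
\eqref{eq:F}, so it is nonnegative. Next, $F$ is monotone in $U$, and for the
potential $\frac k2|x-x_0|^2$ it equals
\begin{equation}\label{eq:gauss}
 \frac{k\lambda^2}{2(k+\lambda^2)}|y-x_0|^2
 +\frac{d\theta}2\log\Bigl(1+\frac k{\lambda^2}\Bigr).
\end{equation}
The upper bound in \eqref{eq:quadratic} now gives \eqref{eq:Fupper}. The lower
bound in \eqref{eq:quadratic}, used in \eqref{eq:gauss} with $k=r/2$, gives the
constant $R$.

For $\lambda^2=2K$ the function $U_{\lambda,y}$ is $K$-strongly convex. Hence
$f\leq2^{d/2}\exp(-\min U_{\lambda,y}/\theta)$, which implies \eqref{eq:Flower}.

On $\mathcal D$, \eqref{eq:Fupper} gives $F\leq C$, so $f\geq e^{-C/\theta}$.
The function $f$ is the convolution of a function bounded by one with a
Gaussian of variance $s\in[\theta/(2K),1]$. Its first two derivatives in
$(\lambda,y)$ are therefore bounded by $C_\theta$. Finally, the map
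$(\lambda,y)\mapsto(\lambda,\lambda y)$ is $C_\theta$-bi-Lipschitz from
$\mathcal D$ onto a convex set, so derivative bounds give Lipschitz bounds.
\end{proof}

Write $I_n=[n,n+1]$, and let $\osc_I$ denote oscillation over an interval $I$.
The next lemma bounds the particle path by path.

\begin{lemma}[Confinement]\label{lem:confine}
There are $\kappa\in(0,1)$ and $c_0,C>0$, depending only on $K,r,m$, with the
following property. Let $U\in\cU$, and let $q=(x,v)$ and $w$ be continuous paths
with
\[
 \dot x_t=v_t,\qquad
 v_t=v_0-\int_0^t\bigl(\nabla U(x_u)+\lambda_u^2x_u+v_u-e_u\bigr)\dd u+w_t .
\]
Suppose that $\lambda_u^2\leq2K$ and that, for each $n$,
$\osc_{I_n}\lambda^2\leq c_0$ and $|e|\leq c_0(1+\sup_{I_n}|v|)$ almost
everywhere on $I_n$. Then
\[
 \sup_{I_n}|q|\leq C\kappa^n|q_0|
 +C\sum_{i=0}^n\kappa^{n-i}\bigl(1+\osc_{I_i}w\bigr).
\]
\end{lemma}

\begin{proof}
Define $\mathcal V_\lambda\geq1$ by
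\[
 \mathcal V_\lambda(q)^2=1+U(x)+\tfrac12\lambda^2|x|^2
 +\tfrac14|v|^2+\tfrac14|x+v|^2 .
\]
Uniformly in $\lambda^2\leq2K$, this function is comparable to $1+|q|$ and is
Lipschitz in $q$. When $\lambda$ is constant and $e=w=0$,
\[
 \frac{\dd}{\dd t}\mathcal V_\lambda^2
 =-\tfrac12|v|^2-\tfrac12x\cdot\nabla U(x)-\tfrac12\lambda^2|x|^2
 \leq-c\mathcal V_\lambda^2+C .
\]
The time-one map $\varphi_\lambda$ of this flow thus satisfies
$\mathcal V_\lambda\circ\varphi_\lambda\leq\kappa_0\mathcal V_\lambda+C$ for
some $\kappa_0<1$. For small $c_0$, Gr\"onwall's inequality gives
\[
 \sup_{I_n}|q|\leq C\bigl(1+|q_n|+\osc_{I_n}w\bigr),\qquad
 |q_{n+1}-\varphi_{\lambda_n}(q_n)|
 \leq Cc_0|q_n|+C\bigl(1+\osc_{I_n}w\bigr).
\]
Also $\mathcal V_{\lambda_{n+1}}\leq(1+Cc_0)\mathcal V_{\lambda_n}$. With
$\kappa=(1+\kappa_0)/2$ and $c_0$ small enough, we obtain
\[
 \mathcal V_{\lambda_{n+1}}(q_{n+1})
 \leq\kappa\mathcal V_{\lambda_n}(q_n)+C\bigl(1+\osc_{I_n}w\bigr).
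\]
Iterating this inequality proves the lemma.
\end{proof}

We can now dispose of the first and third stages.

\begin{lemma}[The noise-free stages]\label{lem:quench}
Let Assumptions~\ref{ass:potential} and~\ref{ass:error} hold with
$\sigma\leq c_0$, and let $T$ be large.
\begin{enumerate}[label=(\roman*)]
\item At the start of the second stage, $|Q|\leq C$ and
$F_{\sqrt\theta}(Y)\leq C\theta\log(1/\theta)$.
\item If $|Q|\leq T$ and $F_{\sqrt{2K}}(Y)\leq1$ at the end of the second
stage, then
\[
 U(X_{3T})\leq F_{\sqrt{2K}}(Y)+(d+1)\theta+C\sigma^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{lem:confine} with $\lambda=0$ and $w=0$ gives $|Q_T|\leq C$.
Also $|Z_T|\leq Te^{-T}\leq\sqrt\theta$, so $|Y_T|\leq C$. Now apply
\eqref{eq:Fupper}.

(ii) The constant anchor satisfies $|Y|\leq R$. Lemma~\ref{lem:confine} with
$\dot w=2KY$ gives $|Q|\leq C$ and $|e|\leq C\sigma$ on the second half of the
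third stage. The Hessian of $\Phi=U_{\sqrt{2K},Y}$ lies between $K\Id$ and
$3K\Id$, and its minimizer $x^+$ satisfies $|x^+|\leq C$. The function
\[
 \mathcal W=\Phi(X)-\Phi(x^+)+\tfrac14|V|^2+\tfrac14|X-x^++V|^2
\]
satisfies
\[
 \dot{\mathcal W}=-\tfrac12|V|^2-\tfrac12(X-x^+)\cdot\nabla\Phi(X)
 +e\cdot\bigl(V+\tfrac12(X-x^+)\bigr)\leq-c\mathcal W+C|e|^2 .
\]
Hence $U(X_{3T})\leq\Phi(X_{3T})\leq\Phi(x^+)+Ce^{-cT}+C\sigma^2$. We conclude
with \eqref{eq:Flower}.
\end{proof}

The energy barriers enter through the next lemma, and only at the warm
temperature $\theta$.

\begin{lemma}[Mixing with a frozen anchor]\label{lem:mixing}
Let $U\in\cU$ and $(\lambda,y)\in\mathcal D$. Let $(X^q,V^q)$ solve
\eqref{eq:fast} from $q\in\R^{2d}$, with $e=0$ and
$(\lambda_t,Y_t)\equiv(\lambda,y)$. Then, for all $t\geq0$,
\begin{align*}
 |\E X^q_t-\E X^{q'}_t|&\leq C_\theta(1+|q|^2+|q'|^2)|q-q'|,\\
 |\E X_t^q-\bar x(\lambda,y)|&\leq C_\theta e^{-c_\theta t}(1+|q|^2).
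\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi=U_{\lambda,y}$. Its gradient is $3K$-Lipschitz,
$0\leq\Phi\leq C(1+|x|^2)$, and $x\cdot\nabla\Phi\geq r|x|^2-m-R^2/4$. Hence
$\frac12x\cdot\nabla\Phi\geq c_1(\Phi+|x|^2/4)-C_1$, with $c_1\in(0,1/4]$ and
$C_1\geq1$ independent of $\theta,\lambda,y$. These are the hypotheses of
Eberle, Guillin and Zimmer \cite[Theorem~2.3]{EGZ19} for the potential
$\Phi/\theta$, unit friction and inverse mass $\theta$.

Their theorem states that over time $t$ the semigroup contracts, by the factor
$e^{-\mathfrak ct}$, the optimal transport cost associated with
\[
 \mathfrak f\bigl(\mathfrak r(q-q')\bigr)
 \bigl(1+\mathfrak e\,\mathfrak V(q)+\mathfrak e\,\mathfrak V(q')\bigr).
\]
For our parameters, their formulas (2.7)--(2.22) give the following, with a
number $\Lambda\in[1,C/\theta]$.
\begin{itemize}
\item The norm $\mathfrak r$ is comparable to the Euclidean norm, and
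$c|q|^2\leq\theta\mathfrak V(q)\leq C(1+|q|^2)$.
\item $ce^{-\Lambda}\min\{s,1\}\leq\mathfrak f(s)\leq C\min\{s,1\}$.
\item $ce^{-\Lambda}\leq\mathfrak c\leq C$ and
$\mathfrak e=4\mathfrak c/(d+C_1/\theta)$.
\end{itemize}
The cost is therefore within a factor $C_\theta$ of
$\min\{1,|q-q'|\}(1+|q|^2+|q'|^2)$, which dominates $|q-q'|$.

Applying the contraction to two point masses gives the first bound. Applying it
to a point mass and the invariant law
$\rho_{\lambda,y}\otimes\mathcal N(0,\theta\Id)$ gives the second. Here we use
that this law has second moment at most $C$, because
$\int x\cdot\nabla\Phi\,\dd\rho_{\lambda,y}=d\theta$.
\end{proof}

From now on, time in the second stage is counted from the start of that stage,
so that it runs over $[0,T]$. We keep $X_{3T}$ for the final output. Set
\[
 F_t:=F_{\lambda_t}(Y_t),\qquad g_t:=\nabla F_{\lambda_t}(Y_t),\qquad
 \bar x_t:=\bar x(\lambda_t,Y_t),\qquad
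 \tau:=T\wedge\inf\{t:F_t\geq1\}.
\]
By \eqref{eq:Fidentities}, $X_t-Y_t=(X_t-\bar x_t)-g_t/\lambda_t^2$. It\^o's
formula, \eqref{eq:slow} and \eqref{eq:Fidentities} then give
\begin{equation}\label{eq:ito}
 \dd F_t=\Bigl[-\frac{\gamma|g_t|^2}{\lambda_t^2}
 +\frac{\gamma\eps-\nu\theta}{\lambda_t^2}\Delta F_{\lambda_t}(Y_t)
 +(\gamma+\nu)\,g_t\cdot(X_t-\bar x_t)\Bigr]\dd t+\dd M_t,
\end{equation}
where $M_t:=\int_0^t\lambda_u^{-1}\sqrt{2\gamma\eps}\,g_u\cdot\dd B_u$. The
third term in the bracket is the averaging error. Since $\gamma T$ may be large,
we must bound it in terms of the dissipation $\int|g|^2$.

\begin{proposition}[Averaging]\label{prop:average}
Let Assumptions~\ref{ass:potential} and~\ref{ass:error} hold with
$\sigma\leq c_0$. Use either schedule, with $\theta\leq c$ and $T$ large. Let
$L\geq1$ be an integer and $\sqrt T\leq\ell\leq T$. Outside an event of
probability at most $(L+3)e^{-\ell}$, we have for all $t\leq\tau$ both
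$|Q_t|\leq T$ and
\begin{equation}\label{eq:average}
 \int_0^tg_u\cdot(X_u-\bar x_u)\dd u\leq\frac1L\int_0^t|g_u|^2\dd u
 +C_\theta\bigl(L^{11}(\ell+\sigma^2T)+Te^{-c_\theta L}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:quench}, $F_0<1$. After time $\tau$ we freeze
$(\lambda_t,Y_t)$, set $e_t=0$, and continue $Q$ by \eqref{eq:fast}. This
changes nothing before $\tau$, and it keeps $(\lambda_t,Y_t)$ in $\mathcal D$ on
all of $[0,T]$.

\smallskip
\noindent\emph{Step 1: pathwise bounds.}
For $0\leq n<T$ let
\[
 \xi_n:=1+\sup_{t\in I_n}|W_t-W_n|
 +\sup_{t\in I_n}\Bigl|\int_n^te^{-\nu u}\dd B_u\Bigr|,\qquad
 J_n:=\sum_{i=0}^n\kappa^{n-i}\xi_i,\qquad J_{-1}:=0 .
\]
The variable $\xi_n$ is $\cF_{n+1}$-measurable and independent of $\cF_n$, and
$\E e^{c\xi_n^2}\leq C$. We apply Lemma~\ref{lem:confine} with
$w_t=\int_0^t\lambda_u^2Y_u\dd u+\sqrt{2\theta}\,(W_t-W_0)$. We then use
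\eqref{eq:slow}, \eqref{eq:slowness} and Lemma~\ref{lem:F}. This gives
\begin{equation}\label{eq:pathwise}
 \sup_{I_n}|Q|\leq CJ_n,\qquad
 \osc_{I_n}\lambda\leq CT^{-1/2},\qquad
 \osc_{I_n}(Y,g,\bar x)\leq C_\theta T^{-1/2}J_n .
\end{equation}

Put $z=(1-\kappa)L/2$, so that $\E e^{(\xi_n-z)_+}\leq1+Ce^{-z}$. By the
exponential Markov inequality, outside an event of probability
$e^{-T}+e^{-\ell}$ we have $\sum_n\xi_n^2\leq CT$ and
$\sum_n(\xi_n-z)_+\leq\ell+CTe^{-z}$. Moreover,
\[
 J_n\one_{\{J_n>L\}}\leq2(J_n-L/2)_+
 \leq2\sum_{i\leq n}\kappa^{n-i}(\xi_i-z)_+ .
\]
Outside the same event, therefore,
\begin{equation}\label{eq:Jsums}
 \sum_nJ_n^2\leq CT,\qquad
 \sum_nJ_n\one_{\{J_n>L\}}\leq C(\ell+Te^{-cL}).
\end{equation}
In particular $\sup|Q|\leq C\sqrt T\leq T$.

\smallskip
\noindent\emph{Step 2: delay and truncation.}
For $L\leq n<T$ define
\[
 A_n:=\int_{I_n}(X_u-\bar x_u)\dd u,\qquad
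 \mathcal E_n:=\{J_{n-L-1}\leq L\}\in\cF_{n-L},\qquad
 \widetilde A_n:=A_n\one_{\mathcal E_n}\one_{\{J_n\leq L\}} .
\]
Then $|A_n|\leq C_\theta J_n$ and $|\widetilde A_n|\leq C_\theta L$. Let
$\sum'$ denote the sum over $L\leq n<\lfloor t\rfloor$. By \eqref{eq:pathwise},
the left side of \eqref{eq:average} differs from $\sum'g_{n-L}\cdot A_n$ by at
most
\[
 C_\theta(L+1)\max_nJ_n
 +C_\theta T^{-1/2}\sum_{n\geq L}J_n\sum_{i=n-L}^nJ_i .
\]
Also
\[
 |A_n-\widetilde A_n|\leq C_\theta\bigl(J_n\one_{\{J_n>L\}}
 +J_{n-L-1}\one_{\{J_{n-L-1}>L\}}\bigr).
\]
When \eqref{eq:Jsums} holds, these bounds and \eqref{eq:pathwise} give, for all
$t\leq T$,
\begin{equation}\label{eq:delay}
\begin{aligned}
 \int_0^tg_u\cdot(X_u-\bar x_u)\dd u
 &\leq{\sum}'g_{n-L}\cdot\widetilde A_n
   +C_\theta\bigl(L\sqrt T+\ell+Te^{-cL}\bigr),\\
 {\sum}'|g_{n-L}|^2&\leq\int_0^t|g_u|^2\dd u+C_\theta\sqrt T .
\end{aligned}
\end{equation}

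\smallskip
\noindent\emph{Step 3: conditional means.}
We claim that $b_n:=\E[\widetilde A_n\mid\cF_{n-L}]$ satisfies
\begin{equation}\label{eq:bias}
 |b_n|\leq C_\theta\bigl(L^4\sigma+L^5T^{-1/2}+e^{-c_\theta L}\bigr).
\end{equation}
Outside $\mathcal E_n$ we have $b_n=0$, so we work on $\mathcal E_n$. Write
$k=n-L$, $\E_k=\E[\,\cdot\mid\cF_k]$ and $J^*=\max_{k\leq i\leq n}J_i$. Then
$|Q_k|\leq CL$, and $J^*\leq L+\sum_{i=k}^n\xi_i$ gives $\E_k(J^*)^3\leq CL^3$.
Since $J_n\leq\kappa^{L+1}L+\sum_{i=k}^n\kappa^{n-i}\xi_i$, we also have
$\E_ke^{J_n}\leq C$. Hence $\E_k|A_n-\widetilde A_n|\leq C_\theta e^{-L/2}$, and
it suffices to bound $\E_kA_n$.

Consider the diffusion of Lemma~\ref{lem:mixing} with parameters
$(\lambda_k,Y_k)$, and set $\phi_j(q):=\int_0^1\E X^q_{j+u}\dd u$. For
$k\leq i\leq n$, let $Q^{(i)}$ be this diffusion on $I_i$, started from $Q_i$
and driven by $W$. Along the path $Q$, its drift differs from that of
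\eqref{eq:fast} by at most $C_\theta(\sigma+LT^{-1/2})J^*$, by
\eqref{eq:pathwise}. Gr\"onwall's inequality gives
\[
 \sup_{I_i}|Q-Q^{(i)}|\leq C_\theta(\sigma+LT^{-1/2})J^*,\qquad
 \sup_{I_i}|Q^{(i)}|\leq CJ^* .
\]
The Markov property of the frozen diffusion gives the telescoping identity
\[
 \E_k\int_{I_n}X_u\dd u-\phi_L(Q_k)
 =\E_k\int_{I_n}\bigl(X_u-X^{(n)}_u\bigr)\dd u
 +\sum_{i=k}^{n-1}\E_k\Bigl[\phi_{n-i-1}(Q_{i+1})
       -\phi_{n-i-1}\bigl(Q^{(i)}_{i+1}\bigr)\Bigr].
\]
By Lemma~\ref{lem:mixing}, each of the $L+1$ terms on the right has norm at most
$C_\theta(\sigma+LT^{-1/2})\E_k(J^*)^3$. The same lemma gives
$|\phi_L(Q_k)-\bar x_k|\leq C_\theta L^2e^{-c_\theta L}$. Finally,
$|\bar x_u-\bar x_k|\leq C_\theta LT^{-1/2}J^*$ for $u\in I_n$. This proves
\eqref{eq:bias}, after decreasing $c_\theta$. Young's inequality now yields
\begin{equation}\label{eq:biassum}
 {\sum}'g_{n-L}\cdot b_n\leq\frac1{2L}{\sum}'|g_{n-L}|^2
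 +C_\theta\bigl(L^9\sigma^2T+L^{11}+Te^{-c_\theta L}\bigr).
\end{equation}

\smallskip
\noindent\emph{Step 4: fluctuations.}
Let $n$ run through one residue class modulo $L+1$. The variables
$\zeta_n=g_{n-L}\cdot(\widetilde A_n-b_n)$ then form a martingale difference
sequence, because $\zeta_n$ is $\cF_{n+1}$-measurable and centered given
$\cF_{n-L}$. They satisfy $|\zeta_n|\leq C_\theta L|g_{n-L}|$. With this value
of $C_\theta$, take $s=C_\theta^{-2}L^{-3}$. By Hoeffding's lemma, the partial
products of
\[
 \exp\Bigl(s\zeta_n-\frac s{2L}|g_{n-L}|^2\Bigr)
\]
form a supermartingale. It stays below $e^\ell$ outside an event of probability
$e^{-\ell}$. Summing over the $L+1$ classes, we get for all $t\leq T$
\begin{equation}\label{eq:fluct}
 {\sum}'\zeta_n\leq\frac1{2L}{\sum}'|g_{n-L}|^2+C_\theta L^4\ell,
\end{equation}
outside an event of probability $(L+1)e^{-\ell}$. Combining \eqref{eq:delay},
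\eqref{eq:biassum} and \eqref{eq:fluct} proves \eqref{eq:average}.
\end{proof}

\subsection{Annealing estimates}

Under the two-temperature schedule the Laplacian in \eqref{eq:ito} cancels.
This gives our main result.

\begin{theorem}[Polynomial cooling on a general landscape]\label{thm:main}
For every $a\in(0,1/2)$ there is $C=C(d,K,r,m,a)$ with the following property.
Let $\theta\leq1/C$ and $T\geq e^{C/\theta}$, and let
Assumptions~\ref{ass:potential} and~\ref{ass:error} hold with
$\sigma\leq T^{-1/4}$. Then the solution of \eqref{eq:model} with the
two-temperature schedule satisfies
\begin{equation}\label{eq:main}
 \PP(U(X_{3T})>\delta)\leq
 \exp\Bigl(-\bigl(\delta-C\theta\log(1/\theta)\bigr)T^a\Bigr),
 \qquad0<\delta\leq1 .
\end{equation}
\end{theorem}

\begin{remark}[Interpretation of the rate]\label{rem:rate}
Take $\theta=(\log T)^{-1/2}$. The schedule then depends only on $K$, $a$ and
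$T$, and \eqref{eq:main} reads $\exp(-(\delta-o(1))/\eps)$, uniformly over
$\cU$. The term $t^{-\delta/E}$ in \eqref{eq:wz} is the same Gibbs factor at
$\eps=E/\log t$. Thus the logarithmic temperature has been replaced by
$T^{-a}$, and the exponent no longer involves the critical depth.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\gamma\eps=\nu\theta$ and
$\dd\langle M\rangle_t=2\gamma\eps\lambda_t^{-2}|g_t|^2\dd t$. Hence
\eqref{eq:ito} becomes
\begin{equation}\label{eq:martingale}
 F_\tau=F_0+M_\tau-\frac1{2\eps}\langle M\rangle_\tau
 +(\gamma+\nu)\int_0^\tau g_t\cdot(X_t-\bar x_t)\dd t .
\end{equation}

\emph{Averaging error.}
Let $\beta=(1/2-a)/12$, and apply Proposition~\ref{prop:average} with
$L=\lceil T^\beta\rceil$ and $\ell=\sqrt T$. For large $T$ we have
$\eps\leq\theta$, so $\gamma+\nu\leq2\gamma\leq CT^{a-1}$. We also have
$L\geq4K/\theta$ and $Te^{-c_\theta L}\leq1$. Since $\lambda_t^2\leq2K$, the
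last term of \eqref{eq:martingale} is at most
\[
 \frac{2K}{L\eps}\langle M\rangle_\tau+C_\theta T^{a-1/2+11\beta}
 \leq\frac\theta{2\eps}\langle M\rangle_\tau+\theta
\]
for large $T$. This holds outside an event of probability
$(L+3)e^{-\sqrt T}\leq e^{-T^a}$, and outside that event $|Q_\tau|\leq T$.

\emph{Exponential martingale.}
By Lemma~\ref{lem:quench}(i), there is $\omega=C_1\theta\log(1/\theta)$ with
$F_0+(d+3)\theta\leq\omega$. We may assume $\delta>\omega$, since
\eqref{eq:main} is trivial otherwise. The stochastic exponential of
$(1-\theta)M/\eps$ is a supermartingale, so
\[
 \PP\Bigl(M_\tau-\frac{1-\theta}{2\eps}\langle M\rangle_\tau
 \geq\delta-\omega\Bigr)
 \leq e^{-(1-\theta)(\delta-\omega)/\eps}
 \leq e^{-(\delta-\omega-\theta)T^a}.
\]

\emph{Conclusion.}
Outside the two exceptional events, \eqref{eq:martingale} gives
$F_\tau\leq\delta-(d+2)\theta<1$. Hence $\tau=T$. Since $C\sigma^2\leq\theta$
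for large $T$, Lemma~\ref{lem:quench}(ii) gives $U(X_{3T})\leq\delta$. The
failure probability is thus at most $2e^{-(\delta-\omega-\theta)T^a}$. As
$2\leq e^{\theta T^a}$, this proves \eqref{eq:main}.
\end{proof}

Under quadratic growth the Laplacian can be bounded instead of cancelled. The
anchor then needs neither friction nor noise, and the rate becomes exponential.

\begin{theorem}[Exponential rate]\label{thm:exp}
There is $C=C(d,K,r,m,\mu)$ with the following property. Let $\theta\leq1/C$ and
$T\geq e^{C/\theta}$, and let Assumptions~\ref{ass:potential}, \ref{ass:error}
and~\ref{ass:growth} hold with $\sigma\leq e^{-C/\theta}$. Then the solution of
\eqref{eq:model} with the one-temperature schedule satisfies
\begin{equation}\label{eq:exp}
 \PP\bigl(U(X_{3T})>C\theta\log(1/\theta)\bigr)
 \leq\exp\bigl(-e^{-C/\theta}\,T\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Now $\gamma=0$ and $M=0$. By Assumption~\ref{ass:growth} and \eqref{eq:Fupper},
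\[
 \tr\Sigma(\lambda,y)\leq\int|x-x_*|^2\dd\rho_{\lambda,y}
 \leq F_\lambda(y)/\mu .
\]
Inserting the second identity of \eqref{eq:Fidentities} in \eqref{eq:ito} gives
\[
 F_t\leq F_0+\int_0^t\frac{\nu\lambda_u^2}\mu F_u\dd u
 +\nu\int_0^tg_u\cdot(X_u-\bar x_u)\dd u .
\]
We have $\nu\leq C_\theta/T$, and $|g|\leq C_\theta$ before $\tau$. Outside the
exceptional event of Proposition~\ref{prop:average}, the last term is therefore
at most
\[
 C_\theta\bigl(L^{-1}+e^{-c_\theta L}+L^{11}(\ell/T+\sigma^2)\bigr),
 \qquad t\leq\tau .
\]
Choose $L=\lceil e^{C_1/\theta}\rceil$ with $C_1$ large, and then
$\ell=e^{-C_2/\theta}T$ with $C_2$ large. If the constant $C$ of the theorem is
large enough, this expression is at most $\theta$, $\ell\geq\sqrt T$, and
$(L+3)e^{-\ell}\leq e^{-\ell/2}$.

Since $\int_0^T\nu\lambda_u^2\dd u\leq K$, Gr\"onwall's inequality gives
$F_\tau\leq e^{K/\mu}(F_0+\theta)$. By Lemma~\ref{lem:quench}(i) this is
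$O(\theta\log(1/\theta))$, which is less than one for small $\theta$. Hence
$\tau=T$, and Lemma~\ref{lem:quench}(ii) completes the proof.
\end{proof}

\begin{remark}[Role of the cold auxiliary variable]
When $\gamma=0$, equation \eqref{eq:slow} reads
$\dd(\lambda_tY_t)=X_t\dd\lambda_t$. The anchor is then a weighted time average
of the path, which explains its exponential concentration. Its averaged motion
is the reverse heat flow of Kim and Milman \cite{KM12}, up to a change of
variables. With $e=0$, the second stage preserves the Gibbs law at temperature
$\theta$ exactly. The gain arises because $Z$ enters that stage near zero
rather than in equilibrium.
\end{remark}

\subsection{Removing the second thermostat}

The coupling in \eqref{eq:third} rotates the pair $(V,Z)$. A single thermostat
can therefore serve both variables in turn.

\begin{theorem}[Noise in the last variable only]\label{thm:onebath}
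Let $\theta$ and $T$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:exp}.
There are $T'\in[3T,3T+1]$ and deterministic piecewise constant functions
$\lambda_t,\gamma_t,\eps_t\geq0$, with $\eps_t\leq\theta$ and
$\int_0^{T'}\gamma_t\dd t\leq5T$, such that the following holds. For every $U$
covered by that theorem and $|S_0|\leq T$, the position $X_{T'}$ of
\eqref{eq:third} satisfies \eqref{eq:main}, respectively \eqref{eq:exp}, with a
larger constant $C$.
\end{theorem}

\begin{proof}
Let $1/h$ be an integer. We split \eqref{eq:model}, with $e=0$, as follows. In
step $j$, first run \eqref{eq:third} for time $h$ with the coefficients
\eqref{eq:schedule} frozen at time $jh$. Then apply
\begin{equation}\label{eq:ou}
 V\mapsto e^{-h}V+\sqrt{\theta_{jh}(1-e^{-2h})}\,G_j,\qquad
 G_j\sim\mathcal N(0,\Id).
\end{equation}
Under the synchronous coupling, this step and the exact step from a state $s$
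both agree with the Euler step up to $Ch^{3/2}(1+|s|)$ in $L^2$. The drifts are
uniformly Lipschitz. By the discrete Gr\"onwall inequality, the $L^2$ error at
time $3T$ tends to zero with $h$, uniformly over $U\in\cU$ and $|S_0|\leq T$.

Next replace \eqref{eq:ou} by three runs of \eqref{eq:third}, each of duration
$h'$, with $(\lambda,\gamma,\eps)$ equal to
\[
 \Bigl(\frac\pi{2h'},0,0\Bigr),\qquad
 \Bigl(0,\frac h{h'},\theta_{jh}\Bigr),\qquad
 \Bigl(\frac{3\pi}{2h'},0,0\Bigr).
\]
Suppose first that the drift $(V,-\nabla U(X),0)$ is omitted. The first run maps
$(V,Z)$ to $(Z,-V)$. The second applies \eqref{eq:ou} to the last component, and
the third undoes the rotation. Their composition is exactly \eqref{eq:ou}. The
three linear flows do not increase the Euclidean norm. By Duhamel's formula,
restoring the omitted drift changes the result by at most $Ch'(1+|s|)$ in $L^2$.
For fixed $h$, the total effect of these replacements tends to zero with $h'$,
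again uniformly.

Choose $h$ and then $h'$ so small that $T':=3T+9Th'/h\leq3T+1$, and that the two
final positions differ by at most $\theta$ outside an event of probability
$e^{-T}$. By \eqref{eq:quadratic}, $\sqrt U$ is $\sqrt{K/2}$-Lipschitz. Such a
displacement therefore raises a value $U\leq1$ by at most $C\theta$. Both losses
are absorbed by enlarging $C$. The total friction is $T+\gamma T+3T\leq5T$.
\end{proof}

These coefficients are large and rapidly switched, and we do not estimate their
size. The algorithm of the next section discretizes \eqref{eq:model}, whose
coefficients are bounded.

\section{Discrete-Time Annealing}\label{sec:discrete}

\subsection{Discretization scheme and convergence result}

Let $1/\eta$ be an integer. As in the kinetic scheme of \cite{HTW24}, we freeze
the force on each step and solve the remaining linear equation exactly. On
$[k\eta,(k+1)\eta)$ we replace $\nabla U(X_t)$ by an $\cF_{k\eta}$-measurable
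vector $G_k$. We say that the \emph{gradient error} is at most $\sigma$ if
$|G_k-\nabla U(X_{k\eta})|\leq\sigma$ for all $k$.

Let $\Phi_k(s)$ be the propagator from time $s$ to time $(k+1)\eta$ of the
linear system with matrix
\[
 \begin{pmatrix}0&1&0\\0&-1&\lambda_t\\0&-\lambda_t&-\gamma_t\end{pmatrix}.
\]
The iterates $\bar S_k=(\bar X_k,\bar V_k,\bar Z_k):=S_{k\eta}$ satisfy
\begin{equation}\label{eq:scheme}
 \bar S_{k+1}=(\Phi_k(k\eta)\otimes\Id)\bar S_k-\psi_k\otimes G_k
 +\mathcal N(0,\Sigma_k\otimes\Id),
\end{equation}
with independent Gaussian terms. With integrals taken over the step,
\[
 \psi_k=\int\Phi_k(s)(0,1,0)^\top\dd s,\qquad
 \Sigma_k=\int\Phi_k(s)\operatorname{diag}(0,2\theta_s,2\gamma_s\eps_s)
 \Phi_k(s)^\top\dd s .
\]
These coefficients depend only on the schedule. The scheme stores three vectors
and uses $N=3T/\eta$ gradients.

\begin{theorem}[Discrete annealing]\label{thm:discrete}
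Let $U\in\cU$, $|\bar S_0|\leq T$ and $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<b<2/5$ and $a\in(5b/4,1/2)$. Use the two-temperature schedule with
$\theta=(\log T)^{-1/2}$, $1/\eta=\lceil KT^{1/4}\rceil$ and gradient error at
most $T^{-1/4}$. Then, for $T\geq T_0(d,K,r,m,a,b,\delta)$,
\[
 \PP(U(\bar X_N)>\delta)\leq\exp(-N^b).
\]
\item Suppose also that Assumption~\ref{ass:growth} holds. There are
$\theta,\eta,\sigma_0,c,T_0>0$, depending only on $d,K,r,m,\mu,\delta$, such
that the one-temperature schedule with gradient error at most $\sigma_0$ gives,
for $T\geq T_0$,
\[
 \PP(U(\bar X_N)>\delta)\leq e^{-cN}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The interpolated scheme solves \eqref{eq:model} with $e_t=\nabla U(X_t)-G_k$.
If the gradient error is at most $\sigma$ and $K\eta\leq\sigma$, then
\[
 |e_t|\leq\sigma+K\int_{k\eta}^t|V_u|\dd u
 \leq\sigma\Bigl(1+\sup_{\lfloor t\rfloor\leq u\leq t}|V_u|\Bigr).
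\]
This is Assumption~\ref{ass:error}. We may assume $\delta\leq1$.

For (i), Theorem~\ref{thm:main} bounds the failure probability by
$\exp(-\delta T^a/2)$ once $T\geq T_0$. We conclude because $N\leq6KT^{5/4}$
and $a>5b/4$. For (ii), let $C$ be the constant of Theorem~\ref{thm:exp}. Fix
$\theta\leq1/C$ with $C\theta\log(1/\theta)\leq\delta$. Then apply that theorem
with $\sigma_0=e^{-C/\theta}$ and $1/\eta=\lceil K/\sigma_0\rceil$.
\end{proof}

\subsection{Weakly coupled objectives in high dimension}

The scheme makes no selection among runs, so it raises the confidence in all
directions at once. Consider, on $\R^{nd}$,
\begin{equation}\label{eq:blocks}
 U(x)=f(Ox),\qquad
 f(x_1,\dots,x_n)=\sum_{i=1}^nu_i(x_i)+\Psi(x_1,\dots,x_n),
\end{equation}
where $O$ is an unknown orthogonal matrix. Such a function can have
exponentially many local minima. The case $\Psi=0$ is the block-separable
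setting of \cite{OHK26}.

\begin{corollary}[Logarithmic gradient complexity]\label{cor:blocks}
Let each $u_i\in\cU$ satisfy Assumption~\ref{ass:growth} with minimizer
$x_i^*$, and let $\nabla^2u_i\succeq\mu\Id$ on the closed ball of radius
$\varrho>0$ around $x_i^*$. There are $\sigma_1,C>0$, depending only on
$d,K,r,m,\mu,\varrho$, with the following property. Suppose that $\Psi\in C^2$
satisfies
\[
 \max_i\sup_x|\nabla_{x_i}\Psi(x)|\leq\sigma_1,\qquad
 \|\nabla^2\Psi\|_{\rm op}\leq\mu/2 .
\]
Then, for $\delta,p\in(0,1)$, the scheme \eqref{eq:scheme} started at zero and
followed by gradient descent returns $x$ with $U(x)\leq\min U+\delta$, with
probability at least $1-p$. It uses at most $C\log(2n/(p\delta))$ evaluations of
$\nabla U$.
\end{corollary}

\begin{proof}
The scheme commutes in law with rotations, so we may take $O=\Id$. Block $i$
then runs \eqref{eq:scheme} for $u_i$, with gradient error at most $\sigma_1$.
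Apply Theorem~\ref{thm:discrete}(ii) with tolerance $\mu\varrho^2$, and set
$\sigma_1=\min\{\sigma_0,\mu\varrho\}$. By a union bound, a horizon with
$N\leq C\log(2n/p)$ places the output in
\[
 \mathcal B:=\{x:|x_i-x_i^*|\leq\varrho\text{ for all }i\}
\]
with probability at least $1-p$.

Let $\hat x$ minimize $f$. Replacing its $i$th block by $x_i^*$ shows that
\[
 \mu|\hat x_i-x_i^*|^2\leq u_i(\hat x_i)\leq\sigma_1|\hat x_i-x_i^*|,
\]
so $\hat x\in\mathcal B$. A gradient step of size $h=1/(2K)$ maps $\mathcal B$
into itself, because $(1-h\mu)\varrho+h\sigma_1\leq\varrho$. On the convex set
$\mathcal B$ we have $\frac\mu2\Id\preceq\nabla^2f\preceq2K\Id$. Each step
therefore contracts the distance to $\hat x$ by the factor $1-\mu/(4K)$. The
initial distance is at most $2\varrho\sqrt n$, and
$f(x)-f(\hat x)\leq K|x-\hat x|^2$. Thus $C\log(2n/\delta)$ steps suffice.
\end{proof}

The coupling strength $\sigma_1$ does not depend on $n$. For comparison,
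Corollary~\ref{cor:lower} shows that monotone cooling needs a time polynomial in
$n$ already when $\Psi=0$.

\section{Conclusion}\label{sec:conclusion}

The polynomial failure probability of Langevin annealing is forced when all
variables are cooled together from equilibrium. If the third variable is kept
colder than the particle while its coupling grows, it stores what the particle
has explored. On every dissipative landscape with bounded Hessian, the failure
probability then becomes stretched exponential in the horizon. Under quadratic
growth it becomes exponential.

Several questions remain. Our bounds start at $T=e^{C/\theta}$, with
$\theta\log(1/\theta)$ of order $\delta$ and $C$ depending on the dimension, so
they do not improve the dependence on the accuracy. We do not know whether the
restriction $a<1/2$ is necessary on general landscapes. Finally, the lower bound
below assumes a non-increasing temperature. We have not shown that OLD and ULD
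remain polynomial under arbitrary reheating.

\begin{thebibliography}{YPSQ26}
\small
\bibitem[Cat92]{Cat92} O.~Catoni. Rough large deviation estimates for simulated
annealing: application to exponential schedules. \emph{Ann. Probab.} 20, 1992.

\bibitem[CCS$^+$17]{CCS17} P.~Chaudhari, A.~Choromanska, S.~Soatto, Y.~LeCun,
C.~Baldassi, C.~Borgs, J.~Chayes, L.~Sagun, and R.~Zecchina. Entropy-SGD:
biasing gradient descent into wide valleys. \emph{ICLR}, 2017. arXiv:1611.01838.

\bibitem[CHS87]{CHS87} T.-S.~Chiang, C.-R.~Hwang, and S.-J.~Sheu. Diffusion for
global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25, 1987.

\bibitem[CKP23]{CKP23} M.~Chak, N.~Kantas, and G.~A.~Pavliotis. On the
generalized Langevin equation for simulated annealing. \emph{SIAM/ASA J.
Uncertain. Quantif.} 11, 2023. arXiv:2003.06448.

\bibitem[COO$^+$18]{COO18} P.~Chaudhari, A.~Oberman, S.~Osher, S.~Soatto, and
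G.~Carlier. Deep relaxation: partial differential equations for optimizing deep
neural networks. \emph{Res. Math. Sci.} 5, 2018.

\bibitem[DT21]{DT21} J.~Dong and X.~T.~Tong. Replica exchange for non-convex
optimization. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem[EGZ19]{EGZ19} A.~Eberle, A.~Guillin, and R.~Zimmer. Couplings and
quantitative contraction rates for Langevin dynamics. \emph{Ann. Probab.} 47,
2019. Numbering as in arXiv:1703.01617.

\bibitem[Haj88]{Haj88} B.~Hajek. Cooling schedules for optimal annealing.
\emph{Math. Oper. Res.} 13, 1988.

\bibitem[HF86]{HF86} D.~A.~Huse and D.~S.~Fisher. Residual energies after slow
cooling of disordered systems. \emph{Phys. Rev. Lett.} 57, 1986.

\bibitem[HKS89]{HKS89} R.~Holley, S.~Kusuoka, and D.~Stroock. Asymptotics of the
spectral gap with applications to the theory of simulated annealing.
\emph{J. Funct. Anal.} 83, 1989.

\bibitem[HTW24]{HTW24} X.~He, X.~Tan, and R.~Wu. Convergence of simulated
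annealing using kinetic Langevin dynamics. 2024. arXiv:2206.06179.

\bibitem[HWO24]{HWO24} H.~Heaton, S.~Wu Fung, and S.~Osher. Global solutions to
nonconvex problems by evolution of Hamilton--Jacobi PDEs. \emph{Commun. Appl.
Math. Comput.} 6, 2024.

\bibitem[JM22]{JM22} L.~Journel and P.~Monmarch\'e. Convergence of the kinetic
annealing for general potentials. \emph{Electron. J. Probab.} 27, 2022.
arXiv:2107.11619.

\bibitem[KM12]{KM12} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's
contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 2012.

\bibitem[KM26]{KM26} I.~Kontoyiannis and S.~Meyn. Fast PAC global optimization
via restarted Langevin: exploration, exploitation, and degenerate cooling.
arXiv:2609.06196, 2026.

\bibitem[LJ25]{LJ25} G.~Li and Y.~Jiao. Provable efficiency of guidance in
diffusion models for general data distribution. \emph{ICML}, 2025.

\bibitem[M\'ar97]{Mar97} D.~M\'arquez. Convergence rates for annealing diffusion
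processes. \emph{Ann. Appl. Probab.} 7, 1997.

\bibitem[MMW$^+$21]{MMW21} W.~Mou, Y.-A.~Ma, M.~J.~Wainwright, P.~L.~Bartlett,
and M.~I.~Jordan. High-order Langevin diffusion yields an accelerated MCMC
algorithm. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem[Mon18]{Mon18} P.~Monmarch\'e. Hypocoercivity in metastable settings and
kinetic simulated annealing. \emph{Probab. Theory Related Fields} 172, 2018.

\bibitem[MV06]{MV06} L.~Maragliano and E.~Vanden-Eijnden. A temperature
accelerated method for sampling free energy and determining reaction pathways in
rare events simulations. \emph{Chem. Phys. Lett.} 426, 2006.

\bibitem[OHK$^+$26]{OHK26} G.~Ozgul, D.~Herman, J.~L.~Kim, S.~H.~Sureshbabu, and
S.~Chakrabarti. Learning rate decay can exponentially accelerate SGD for global
optimization of nonconvex functions. arXiv:2611.12769, 2026.

\bibitem[Tro96]{Tro96} A.~Trouv\'e. Rough large deviation estimates for the
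optimal convergence speed exponent of generalized simulated annealing
algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.

\bibitem[TWZ24]{TWZ24} W.~Tang, Y.~Wu, and X.~Y.~Zhou. Discrete-time simulated
annealing: a convergence analysis via the Eyring--Kramers law. \emph{Numer.
Algebra Control Optim.}, 2024.

\bibitem[TZ23]{TZ23} W.~Tang and X.~Y.~Zhou. Tail probability estimates of
continuous-time simulated annealing processes. \emph{Numer. Algebra Control
Optim.}, 2023.

\bibitem[WZ26]{WZ26} Y.~Wang and L.~Zhu. Global convergence of third-order
Langevin dynamics for non-convex optimization via simulated annealing.
arXiv:2609.28611, 2026.

\bibitem[YPSQ26]{YPSQ26} Z.~Yi, C.~Pan, G.~Shi, and G.~Qu. Global convergence of
sampling-based nonconvex optimization through diffusion-style smoothing.
arXiv:2605.16520, 2026.
\end{thebibliography}

\appendix
\section{Comparison with Monotone Cooling}\label{sec:lower}

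This appendix proves the lower bound in Table~\ref{tab:comparison}. It is a
diffusion counterpart of the power laws in \cite{HF86,Cat92,Tro96}, stated so as
to allow arbitrary time-dependent couplings.

\subsection{Dynamics and lower bound}

Let $d'\geq0$ and $H(x,p)=U(x)+|p|^2/2$ on $\R^d\times\R^{d'}$. Consider
\begin{equation}\label{eq:general}
 \dd S_t=-(\mathsf A_t+\mathsf J_t)\nabla H(S_t)\dd t
 +\sqrt{2\eps_t\mathsf A_t}\,\dd B_t ,
\end{equation}
where $\mathsf A_t$ is symmetric positive semidefinite and $\mathsf J_t$ is
antisymmetric. All coefficients are deterministic, bounded and piecewise
continuous. This class contains \eqref{eq:old}, \eqref{eq:uld},
\eqref{eq:third} and Langevin chains of every order. For constant coefficients
and $\eps>0$, the measure $e^{-H/\eps}\dd s$ is invariant.

\begin{theorem}[Monotone cooling is polynomial]\label{thm:lower}
Let $U\in\cU$, $U(x_0)=U_0>0$ and $D_0>0$. Let $\mathcal C$ be the connected
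component of $\{U<U_0+D_0\}$ that contains $x_0$. Fix $\bar\eps>0$, and let
$S_0$ have density proportional to $e^{-H/\bar\eps}$. For every $\alpha>0$ there
is $c>0$, independent of $T$ and of the coefficients, such that
\[
 \PP(X_T\in\mathcal C)\geq c\,\Gamma^{-U_0/D_0-\alpha},\qquad
 \Gamma:=1+\int_0^T\|\mathsf A_t\|_{\rm op}\dd t,
\]
whenever $\eps_t\in[0,\bar\eps]$ is non-increasing.
\end{theorem}

If $x_0$ minimizes $U$ on $\mathcal C$, we call $\mathcal C$ a \emph{well at
level $U_0$ of depth $D_0$}. The theorem then bounds the failure probability
from below for every $\delta<U_0$. The coefficients of Theorem~\ref{thm:onebath}
have $\Gamma\leq1+5T$ and satisfy every hypothesis except monotonicity of the
temperature.

For the double well used in the experiments of \cite{WZ26}, one has
$U_0\approx0.194$ and $D_0\approx0.251$. Monotone cooling from a Gibbs law with
bounded friction therefore fails with probability at least $cT^{-0.78}$.
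Theorem~\ref{thm:exp} gives $e^{-cT}$ on the same potential.

\begin{corollary}[Restarts in high dimension]\label{cor:lower}
Let $u\in\cU$ be one-dimensional, with a well at level $U_0$ of depth $D_0$. Let
$U(x)=\sum_{i=1}^nu(x_i)$ and $0<b<D_0/U_0$. Run \eqref{eq:old}, \eqref{eq:uld}
or \eqref{eq:third} for a time $T\leq n^b$, from the Gibbs law at temperature
$\bar\eps$. Suppose that $\eps_t\leq\bar\eps$ is non-increasing and that the
friction is bounded independently of $n$. Then, for some $c,c'>0$ independent of
$n$,
\[
 \PP(U(X_T)<U_0)\leq\exp(-cn^{c'}).
\]
The same holds after any amount of gradient flow. In particular, the best output
of polynomially many such runs has $U\geq U_0$ with probability tending to one.
\end{corollary}

\begin{proof}
The coordinates are independent. By Theorem~\ref{thm:lower} with small $\alpha$,
each of them ends in $\mathcal C$ with probability at least $cn^{c'-1}$. One
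coordinate in $\mathcal C$ forces $U\geq U_0$, and the gradient flow of $u$ does
not leave $\mathcal C$.
\end{proof}

Slightly tilted double wells make $D_0/U_0$ arbitrarily large, and each of them
is covered by Corollary~\ref{cor:blocks}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Here constants may depend on $U,x_0,D_0,d',\bar\eps$ and $\alpha$. Fix a small
$\zeta>0$. Choose $h\in(U_0+D_0-\zeta,U_0+D_0)$ at which the monotone function
$u\mapsto\operatorname{vol}\{H<u\}$ is differentiable. Then
\begin{equation}\label{eq:shell}
 \operatorname{vol}\{h-\eps\leq H<h\}\leq C\eps\qquad\text{for all }\eps>0 .
\end{equation}
The open set $\Omega=\{(x,p):x\in\mathcal C,\ H<h\}$ is bounded. Its closure
projects into $\mathcal C$, and $H=h$ on its boundary. We bound
$\PP(S_T\in\overline\Omega)$ from below. Since $\overline\Omega$ is closed, an
approximation of the coefficients allows us to assume that they are piecewise
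constant and right-continuous, with $\eps_t>0$.

\emph{Mass in the well.}
Let $\mathcal Z=\int e^{-H/\bar\eps}\dd s$. The inequality
$\operatorname{Law}(S_t)\geq\mathcal Z^{-1}e^{-H/\eps_t}\dd s$ holds at time
zero. By invariance it persists while the coefficients are constant. It also
persists when the temperature drops, because $H\geq0$.

Fix $\eps_*\in(0,\bar\eps]$ and let $t_*=T\wedge\inf\{t:\eps_t\leq\eps_*\}$.
Then $\operatorname{Law}(S_{t_*})\geq\mathcal Z^{-1}\mathfrak m_{t_*}$, where
\[
 \mathfrak m_{t_*}:=\one_\Omega e^{-H/\eps_*}\dd s,\qquad
 \mathfrak m_{t_*}(\Omega)\geq c_1e^{-(U_0+\zeta)/\eps_*}.
\]

\emph{Loss through the boundary.}
If $t_*=T$, no mass is lost. Otherwise let $\mathfrak m_t$ be the evolution of
$\mathfrak m_{t_*}$ under \eqref{eq:general}, killed on $\partial\Omega$. We
claim that
\begin{equation}\label{eq:super}
 \mathfrak m_t\leq e^{-h/\eps_*}e^{(h-H)/\eps_t}\dd s,\qquad t_*\leq t\leq T.
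\end{equation}
This holds at $t_*$, and it persists by invariance while the coefficients are
constant. When the temperature drops, the right side increases on $\Omega$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and
$\chi(0)=1$. Set $\varphi_t=\chi((H-h)/\eps_t)$. This function equals one on
$\partial\Omega$, and it does not increase on $\Omega$ when the temperature
drops. The generator $\mathcal L_t$ of \eqref{eq:general} gives
\[
 \mathcal L_t\varphi_t=\frac{\chi''-\chi'}{\eps_t}\,
 \nabla H^\top\mathsf A_t\nabla H+\chi'\tr(\mathsf A_t\nabla^2H),
\]
in which $\mathsf J_t$ does not appear. On $\Omega$ this expression is bounded by
$C\|\mathsf A_t\|_{\rm op}/\eps_t$. Both it and $\varphi_t$ vanish where
$H<h-\eps_t$. By Dynkin's formula, \eqref{eq:shell} and \eqref{eq:super}, the
mass killed by time $T$ is at most
\[
 \mathfrak m_{t_*}(\varphi_{t_*})
 +\int_{t_*}^T\mathfrak m_t(|\mathcal L_t\varphi_t|)\dd t
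 \leq C_1\Gamma e^{-h/\eps_*}.
\]

\emph{Choice of $\eps_*$.}
Define $\eps_*$ by $e^{(h-U_0-\zeta)/\eps_*}=C_2\Gamma$, where
$C_2\geq2C_1/c_1$ is large enough that $\eps_*\leq\bar\eps$. At least half of
the mass then survives, so
\[
 \PP(S_T\in\Omega)\geq\frac{c_1}{2\mathcal Z}e^{-(U_0+\zeta)/\eps_*}
 \geq c\,\Gamma^{-(U_0+\zeta)/(D_0-2\zeta)}.
\]
Taking $\zeta$ small enough in terms of $\alpha$ completes the proof.
\end{proof}

\end{document}
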